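# Learning from Biased Data: What $d$ Known Moments Can Correct in a Typical Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk minimization when the training sample comes from a source distribution $P_S$ and the target distribution $P_T$ is known only through $d$ moments. The guarantees of Bertail et al. (2021) require a given parametric model for the link $dP_T/dP_S$ and assume that the moments identify it. We ask what can be learned without these requirements when the population is *typical*: an arbitrary distribution, subjected to a small random perturbation that is independent of the link. The moment functions are fixed, bounded and non-degenerate.

For every closed class of links inside a compact analytic family of any dimension, we bound the minimax error from above and, down to the level $1/\sqrt n$, from below. Both bounds are given by one geometric quantity, evaluated at exponents arbitrarily close to $d$ on either side. It follows that the bias can be corrected if the Hausdorff dimension of the class is less than $d$, and cannot if it is greater. The Assouad dimension plays the same role for the uniform $1/\sqrt n$ rate. Choosing among $K$ regular models with $p<d$ parameters costs a factor $K^{1/(d-p)}$, which cannot be improved in general. Finally, given any countable list of analytic models with fewer than $d$ parameters, one learner recovers each link in the list at rate $1/\sqrt n$, for almost every perturbation. With $d$ parameters, this can fail for a list of two models.

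## 1. Introduction

A predictive learning problem is specified by a loss $\ell:\mathcal Z\times\Theta\to[0,1]$ and a target distribution $P_T$. One looks for a rule $\theta$ with small risk
$$\mathcal R_{P_T}(\theta)=\mathbb E_{P_T}[\ell(Z,\theta)].$$
Empirical Risk Minimization (ERM) is designed for data drawn from $P_T$. Data from web surveys or volunteer cohorts usually follow another law $P_S$. Individual records from the target population are often confidential, while some of its averages are public.

Bertail et al. (2021) showed that such averages can replace a target sample. In the tradition of survey calibration (Deville and Särndal, 1992) and of the generalized method of moments (Hansen, 1982), they fit the link $w=dP_T/dP_S$ to the known moments and use it to reweight the empirical risk. They obtain the usual $1/\sqrt n$ rate under three conditions: the link belongs to a given parametric class, the moment criterion has a unique minimizer, and the criterion grows linearly around it. They close with two questions. How should the class be chosen? Can the same criterion be minimized over a flexible class instead?

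Related work fits other prespecified models (Sheng et al., 2026), treats sequential problems (Cheshire and Clémençon, 2026), or reports bounds on the target quantity (Cortes-Gomez et al., 2023). Behind the two questions lies a more basic one: *which biases can $d$ published numbers correct, and how fast?*

In the worst case the answer is discouraging. Let $P_S$ be uniform on $[-1,1]$, and let the published moments be those of $z,z^3,\dots,z^{2d-1}$. The links proportional to $1$ and to $1+z^2$ then produce identical data, however large $d$ is. This failure rests on an exact symmetry of the population. We remove such coincidences as in smoothed analysis (Spielman and Teng, 2004): an adversary chooses the population and the link, and the population is then slightly perturbed at random.

In this model, with bounded moments that satisfy a non-degeneracy condition, we prove two main results.

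- **Rates for every class.** Let $\mathcal G$ be any closed subset of a compact analytic family, which may have many more than $d$ parameters. Theorem 1 brackets the minimax error by a *critical radius* of $\mathcal G$. The upper bound is attained by minimizing the moment criterion over $\mathcal G$. Constants aside, the bounds depend on the moments only through their number.
- **No model has to be singled out.** Theorem 2 gives one learner for any countable list of analytic models with fewer than $d$ parameters. For each link in the list and almost every perturbation, it finds a correct model and attains the $1/\sqrt n$ rate. Uniqueness and linear growth become conclusions.

Throughout, $d$ is fixed and the constants depend on the perturbation. We make no claim about computation.

Section 2 sets up the model. Section 3 describes the procedure and states the results. Section 4 works out three examples, and Section 5 concludes. The remaining proofs are given in full in the last section.

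## 2. Theoretical Framework

We write $Pf$ for $\int f\,dP$ and $|\cdot|$ for the Euclidean norm. We fix a probability measure $P_0$ on a countably generated measurable space $\mathcal Z$, and a bounded measurable function $\mathbf m:\mathcal Z\to\mathbb R^d$ with $d\ge1$. The constant function is not counted among the $d$ moments.

A *link* is a function $g\ge0$ with $0<P_0g<\infty$. Links matter only up to scale, so we set
$$\bar g=g/P_0g,\qquad \rho(g,g')=P_0|\bar g-\bar g'|,$$
and identify links at distance zero. Balls, diameters and dimensions of classes of links refer to $\rho$.

**Typical populations.** Fix measurable functions $e_1,e_2,\dots$ bounded by $1$, such that a bounded $f$ with $P_0[e_jf]=0$ for all $j$ vanishes almost everywhere. The indicators of a countable generating algebra will do. Fix numbers $\lambda_j>0$ with $\sum_j\lambda_j\le1/2$; the sum may be as small as desired. With $\xi_1,\xi_2,\dots$ independent and uniform on $[-1,1]$, put
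$$h_\xi=1+\sum_j\lambda_j\xi_je_j,\qquad P_\xi=\frac{h_\xi P_0}{P_0h_\xi},\qquad Q_{\xi,g}=\frac{gP_\xi}{P_\xi g},\qquad M_\xi(g)=Q_{\xi,g}\mathbf m .$$

The true link $w$ is fixed first, and then $\xi$ is drawn. The source is $P_S=P_\xi$ and the target is $P_T=Q_{\xi,w}$. The learner receives an i.i.d. sample $Z_1,\dots,Z_n$ from $P_S$ and the exact vector $\mathbf M=M_\xi(w)$. We write $\mathbb P_w$ for the joint law of $\xi$ and the sample.

Since $1/2\le h_\xi\le3/2$, the $L^1$ distance between the reweighted source $Q_{\xi,g}$ and $P_T$ is within a factor $6$ of $\rho(g,w)$. Thus $\rho$ measures the bias that remains after reweighting, over all bounded losses.

**Assumption 1.** (Analytic envelope) *The candidate links belong to a family $\mathcal U=\{g(\cdot,\alpha):\alpha\in\mathcal A\}$ of links, where $\mathcal A\subset\mathbb R^D$ is compact. The map $\alpha\mapsto g(\cdot,\alpha)$ is real-analytic on a neighbourhood of $\mathcal A$. It takes values in a Banach space $\mathbb B$ of bounded measurable functions whose norm dominates the sup norm.*

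We call such a set an *analytic family with $D$ parameters*. There is no restriction on $D$, and the parametrization may be singular or redundant. A finite union of analytic families is again an analytic family.

**Example 1.** (Envelopes) Let $\mathbb B$ consist of all bounded measurable functions, and let the features $u$ and $W$ be bounded. Assumption 1 covers exponential tilts $e^{\alpha^Tu}$, inverse logistic propensities $1+e^{-\alpha^Tu}$, and the quadratic links $\alpha^TW\alpha$ of Bertail et al. (2021). It also covers finite mixtures of these, and exponentials of tanh networks.

**Assumption 2.** (Non-degenerate moments) *If $f\in\mathbb B$ is not $P_0$-almost everywhere zero and $(b_0,b)\in\mathbb R^{1+d}$ is nonzero, then $f\cdot(b_0+b^T\mathbf m)$ is not $P_0$-almost everywhere zero.*

**Example 2.** (Means and tables) Assumption 2 holds in both of the following cases.

(a) The law of $\mathbf m(Z)$ under $P_0$ gives mass zero to every hyperplane, and $\mathbb B$ consists of all bounded measurable functions.

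(b) The space is $\mathcal Z=[0,1]^q\times\{0,1\}$ and $P_0$ has a positive density. The vector $\mathbf m$ lists the indicators of all but one cell of a partition of $[0,1]^q$ into sets of positive volume. The space $\mathbb B$ consists of the functions whose two sections extend to bounded holomorphic functions on a fixed connected complex neighbourhood of the cube. Here selection may depend on the label, although only a table of the features is published.

Assumption 2 does not say that the link is identified under $P_0$: it holds in the counterexample of the Introduction. Some condition of this kind is needed. If the links differ only on a set where $\mathbf m$ is constant, then $d$ moments carry no more information than one.

**The critical radius.** For a resolution $t>0$, write $|A|_t=\max(\operatorname{diam}A,t)$.

**Definition 1.** (Critical radius) *For $s>0$, the radius $r_s(\mathcal G,t)$ is the supremum of all $r\ge t$ such that some subset of $\mathcal G$ of diameter at most $r$ carries a probability measure $\mu$ with*
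$$\mu(A)\le2\,(|A|_t/r)^s\quad\text{for every Borel set }A.\tag{1}$$

In words, $r_s(\mathcal G,t)$ is the size of the largest piece of $\mathcal G$ that looks at least $s$-dimensional down to resolution $t$. It is at least $t$, nonincreasing in $s$, and nondecreasing in $t$.

**Remark 1.** (Comparison with existing works) Generic identification of a single smooth model by counting equations is a classical idea (McManus, 1992; Sontag, 2002). Andrews and Lu (2001) select among finitely many moment models under an identification assumption.

Our geometric tools come from the theory of random linear projections (Mattila, 1995). Condition (1) is a discretized Frostman condition in the style of Katz and Tao (2001). Lemma 3(b) below is a transversality property of the kind used by Peres and Schlag (2000). Our lower bound uses the energy method of Kaufman (1968).

The closest geometric results are those of Hunt and Kaloshin (1999) and especially Barański et al. (2023). The latter deduce continuity or Hölder regularity of the inverse of a typical projection from Hausdorff, box or Assouad dimension. The positive halves of Corollary 1 are statistical counterparts of their results. Gribonval et al. (2021) learn from moments that are themselves drawn at random.

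Here the moments are fixed, and the map from links to moments is nonlinear and unknown to the learner. To our knowledge, three things are new: transversality supplied by the population, two-sided bounds for each individual class, and a lower bound of this form that holds although $\mathbf M$ is observed exactly.

## 3. Transfer Learning in a Typical Population

### 3.1. The Two-Stage Procedure

We use a form of the transfer criterion of Bertail et al. (2021) that does not require normalized links:
$$\Psi_n(g)=\Big|\frac1n\sum_{i=1}^ng(Z_i)\big(\mathbf m(Z_i)-\mathbf M\big)\Big|.$$
Its population version is
$$\Psi_\infty(g)=\big|P_S[g(\mathbf m-\mathbf M)]\big|=P_Sg\cdot|M_\xi(g)-M_\xi(w)|.\tag{2}$$

> **Input:** the sample, $\mathbf m$, $\mathbf M$, and either a class $\mathcal G$ or a list $\mathcal G_1,\mathcal G_2,\dots$
>
> **1. Link estimation.** Given a list, let $\hat k$ be the first $k\le n$ with $\min_{\mathcal G_k}\Psi_n\le n^{-1/3}$, or $\hat k=n$ if there is none, and set $\mathcal G=\mathcal G_{\hat k}$. In both cases, take $\hat g\in\arg\min_{g\in\mathcal G}\Psi_n(g)$.
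>
> **2. Weighted ERM.** Take $\hat\theta\in\arg\min_{\theta\in\Theta}\sum_i\hat g(Z_i)\ell(Z_i,\theta)$.
>
> **Output:** $(\hat g,\hat\theta)$.

*Figure 1. Reweighted ERM over a class or a list of classes.*

The procedure uses neither $P_0$ nor the law of the perturbation. Accepting the first hypothesis that fits within a shrinking tolerance is a device that goes back to Cover (1973). As usual, we assume that $\hat\theta$ exists and that suprema over $\Theta$ are measurable.

### 3.2. Main Results: Rates for a Given Class

In this subsection, Assumptions 1 and 2 hold, $\mathcal G$ is any nonempty closed subset of $\mathcal U$, and $t=n^{-1/2}$. Constants $C$ may depend on $P_0$, the perturbation law, $\mathbf m$, $\mathcal U$ and $s$. **They do not depend on $\mathcal G$, $w$ or $n$.**

An *estimator* $\tilde g$ is any link-valued function of the sample and $\mathbf M$. It may be randomized, and it may use $P_0$, $\mathcal G$ and the perturbation law. For a probability measure $\mu$ on $\mathcal G$, define the truncated energy
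$$I_\mu(x)=\iint_{\rho(w,w')\le x}\frac{\mu(dw)\,\mu(dw')}{\max(\rho(w,w'),t)^d}.$$

**Proposition 1.** *(i) For every $w\in\mathcal G$, every Borel set $A\subset\mathcal G$ and every $g\in A$ distinct from $w$,*
$$\mathbb P_w(\hat g\in A)\le C\big(|A|_t/\rho(g,w)\big)^d.\tag{3}$$
*(ii) Let $r\ge t$, and let $\mu$ be a probability measure on a subset of $\mathcal G$ of diameter at most $r$. For every estimator and every $x>0$,*
$$\int\mathbb P_w\big(\rho(\tilde g,w)\le x\big)\,\mu(dw)\le C\big(r^dI_\mu(2x)\big)^{1/4}.\tag{4}$$

The critical radius brings these two estimates together.

**Theorem 1.** *Write $r_s=r_s(\mathcal G,n^{-1/2})$.*

*(i) For $0<s<d$ and $x>0$,*
$$\sup_{w\in\mathcal G}\mathbb P_w\big(\rho(\hat g,w)\ge x\big)\le C\,(r_s/x)^{d-s}.$$

*(ii) For $s>d$, $x\ge n^{-1/2}$ and every estimator,*
$$\inf_{w\in\mathcal G}\mathbb P_w\big(\rho(\tilde g,w)\le x\big)\le C\,(x/r_s)^{(s-d)/4}.$$

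*(iii) There is a least-squares task, depending on neither $\mathcal G$ nor $n$, for which both bounds hold with the link error replaced by the square root of the excess risk. Bound (i) then concerns $\hat\theta$, and bound (ii) concerns every learner.*

Up to constants and to the floor $n^{-1/2}$, the minimax error therefore lies between $r_{d+\varepsilon}$ and $r_{d-\varepsilon}$, for every small $\varepsilon>0$. If $r_s(\mathcal G,t)=t^{\gamma(s)+o(1)}$ with $\gamma$ continuous at $d$, the minimax exponent is $\gamma(d)/2$. Section 4 shows why the value $s=d$ is excluded.

Let $\dim_H$ denote Hausdorff dimension. Call a class *$p$-regular with constant $\Lambda$* if, for all $0<\delta\le R$, each of its subsets of diameter at most $R$ is covered by $\Lambda(R/\delta)^p$ sets of diameter at most $\delta$. Bi-Lipschitz images of subsets of $\mathbb R^p$ are examples. The Assouad dimension $\dim_A$ is the infimum of the $p$ for which the class is $p$-regular.

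**Corollary 1.** (Two thresholds)

*(i) If $\dim_H\mathcal G<d$, then $\rho(\hat g,w)\to0$ in $\mathbb P_w$-probability, uniformly over $w\in\mathcal G$. If $\dim_H\mathcal G>d$, no estimator is consistent at every $w\in\mathcal G$.*

*(ii) If $\dim_A\mathcal G<d$, then $\rho(\hat g,w)=O_{\mathbb P}(n^{-1/2})$ uniformly over $w\in\mathcal G$. If $\dim_A\mathcal G>d$, no estimator has this property.*

This delimits the use of flexible classes. In the setting of Example 2(a), a class that contains a $(d+1)$-dimensional simplex of normalized bounded links, as Hölder balls do, cannot be learned from $d$ moments. On the other hand, a learnable class need not be a manifold or a finite union of manifolds.

**Corollary 2.** (The price of choosing a model) *Let $0\le p<d$ be an integer. If $\mathcal G$ is a union of $K$ classes that are $p$-regular with constant $\Lambda$, then for every $w\in\mathcal G$, with $\mathbb P_w$-probability at least $1-\delta$,*
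$$\rho(\hat g,w)\le C\,\frac{(\Lambda K/\delta)^{1/(d-p)}}{\sqrt n}.$$
*Conversely, suppose that $\mathcal U$ contains a bi-Lipschitz copy of $[0,1]^{d+1}$. There are $c,\Lambda>0$ such that, for all large enough $K$ and $n$, some union of at most $K$ such classes has the following property. Every estimator has error at least $c\min(1,K^{1/(d-p)}/\sqrt n)$, with probability at least $1/2$, at some link of the union.*

With a target sample, the cost of choosing among $K$ models is logarithmic in $K$. With moments it is polynomial, and the exponent is the inverse of the number of spare moments.

The error on the link controls every learning task. With independent random signs $\sigma_i$, let
$$\mathfrak R_n(\Theta)=\mathbb E\sup_{\theta\in\Theta}\Big|\frac1n\sum_i\sigma_i\ell(Z_i,\theta)\Big|$$
be the Rademacher complexity under $P_S$.

**Proposition 2.** (Generalization bound) *For every $\xi$, with probability at least $1-\delta$ over the sample,*
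$$\mathcal R_{P_T}(\hat\theta)-\inf_{\theta\in\Theta}\mathcal R_{P_T}(\theta)\le C\Big(\rho(\hat g,w)+\mathfrak R_n(\Theta)+\sqrt{\frac{\log(2/\delta)}n}\Big).$$

**Remark 2.** (Approximate models and moments) Suppose that $w\in\mathcal U$ only lies within distance $\varepsilon$ of $\mathcal G$, and that $\mathbf M$ is published with error at most $\varepsilon$. Then (3) and Theorem 1(i) hold with $t=\max(n^{-1/2},\varepsilon)$. The only change in the proof is an extra term $C\varepsilon$ in (9) below.

### 3.3. Main Results: Learning without a Given Model

The next result says that the identification conditions of Bertail et al. (2021), expressed in the distance between links, hold almost surely as soon as there is one spare moment. It includes singular parameter values. A single link in $\mathbb B$ counts as an analytic family with no parameter.

**Proposition 3.** *Let $\mathcal G$ and $\mathcal G'$ be analytic families with $p$ and $p'$ parameters, in a space $\mathbb B$ satisfying Assumption 2. If $p+p'<d$, then for almost every $\xi$ there is $c_\xi>0$ such that*
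$$|M_\xi(g)-M_\xi(w)|\ge c_\xi\,\rho(g,w)\qquad\text{for all }g\in\mathcal G,\ w\in\mathcal G'.$$

**Theorem 2.** *Let $\mathcal G_1,\mathcal G_2,\dots$ be analytic families with $p_k<d$ parameters, in a space $\mathbb B$ satisfying Assumption 2. No common envelope is required. For every link $w\in\mathbb B$, the following holds for almost every $\xi$, with probabilities taken over the sample.*

*(i) Suppose that $w$ belongs to some family, and let $k_*$ be the first such index. There is $C_{\xi,w}<\infty$ such that, for every $\delta\in(0,1)$ and all large enough $n$, with probability at least $1-\delta$ we have $\hat k=k_*$ and*
$$\rho(\hat g,w)\le C_{\xi,w}\sqrt{\frac{\log(2/\delta)}n},$$
$$\mathcal R_{P_T}(\hat\theta)-\inf_{\theta\in\Theta}\mathcal R_{P_T}(\theta)\le C_{\xi,w}\Big(\mathfrak R_n(\Theta)+\sqrt{\frac{\log(2/\delta)}n}\Big).$$

*(ii) If $w$ belongs to no family, then $\hat k\to\infty$ in probability.*

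*If $2p_k<d$ for all $k$, the exceptional null set in (i) can be chosen independently of $w$.*

In the setting of Example 2(a), the list may contain every analytic family given by a finite formula in a countable language, with rational constants and fewer than $d$ real parameters in a rational box. For $d=1$, a single published mean suffices for any countable list of bounded links. The last sentence of the theorem allows the selection mechanism to be chosen after the population is known.

The guarantee is pointwise in $w$. Corollaries 1 and 2 show that it cannot be uniform in general.

## 4. Worked Examples

We illustrate the results with three calculations; no numerical experiments are reported. In the first two, $\mathcal U$ contains a bi-Lipschitz copy of $[0,1]^D$ with $D>d$, and we use the energy estimate (12) proved in the last section.

**Rounded coefficients.** Let $\mathcal G$ be a regular grid of $K$ points in $[0,1]^D$. Since $D>d$, we have $\sum_{g\ne w}\rho(g,w)^{-d}\le CK$, and (3) gives
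$$\mathbb P_w(\hat g\ne w)\le CKn^{-d/2}.$$
If $Kn^{-d/2}\to0$, the link is recovered exactly, although it has more coefficients than there are moments. If $Kn^{-d/2}\to\infty$, then (4) and (12), with $p=0$ and $r=1$, show that the minimax error stays bounded away from zero. Each moment thus conveys $\frac12\log_2n$ bits about the selection mechanism.

**Every exponent occurs.** Fix $a>0$. Let $\mathcal G$ consist of the origin and, for each $j\ge1$, a regular grid of order $2^{aj}$ points in $[0,2^{-j}]^D$. Put $R=t^{d/(d+a)}$.

The grids with $2^{-j}\ge R$ contain $O(R^{-a})$ points in all. The rest of $\mathcal G$ has diameter $O(R)$. Since $R^{-a}t^d=R^d$, bound (3) gives $\mathbb P_w(\rho(\hat g,w)\ge x)=O((R/x)^d)$.

Conversely, apply (4) and (12) to a grid of side $r\asymp\kappa R$, with $x=\kappa r$ and $\kappa$ a small constant. The right side of (12) is $O(\kappa^{D-d}+\kappa^{d+a})$. The minimax error therefore has exact order $n^{-d/(2d+2a)}$, and every exponent in $(0,1/2)$ occurs.

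**Saturated models.** In the setting of Example 2(a), let $v$ be a bounded function that is not almost everywhere affine in $\mathbf m$. Set
$$\mathcal G_1=\{e^{\alpha^T\mathbf m}:|\alpha|\le R\},\qquad\mathcal G_2=\{e^{v+\alpha^T\mathbf m}:|\alpha|\le R\}.$$
Each class alone is learned at rate $1/\sqrt n$ for every $\xi$. Indeed, the Jacobian of its moment map is a covariance matrix, which is uniformly positive definite on the ball.

Their union cannot be learned. For each $\xi$, both moment maps are diffeomorphisms from $\mathbb R^d$ onto the interior of the convex support of $\mathbf m(Z)$ (Brown, 1986, Theorem 3.6). For large $R$, the images of the two balls therefore share an open set with positive probability.

Suppose that an estimator were consistent at every link of $\mathcal G_1\cup\mathcal G_2$, for almost every $\xi$. By Fubini's theorem, for almost every $\xi$ it would be consistent at almost every parameter of each family. Some pair $(P_S,\mathbf M)$ would then give it two different limits, which is impossible.

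Hence the condition $p_k<d$ in Theorem 2 is sharp. Moreover, $\mathcal G_1$ and $\mathcal G_1\cup\mathcal G_2$ both have Hausdorff and Assouad dimension $d$, so dimension cannot decide the boundary case of Corollary 1.

## 5. Conclusion

For typical populations and non-degenerate moments, the biases that aggregate information can correct are governed by the geometry of the class of links and by the number of moments. Outside the boundary case, minimizing the transfer criterion has the optimal exponent for classes in an analytic envelope. One spare moment lets the data choose among countably many analytic models.

Three questions remain open. The first is the dependence of the constants on $d$ and on the size of the perturbation. The second is the rate for classes with no analytic envelope. The third is the computational cost of the first stage.

## Technical Proofs

In population computations we replace $\mathbb B$ by its quotient by the closed subspace of $P_0$-null functions. Its norm $\|\cdot\|$ dominates that of $L^\infty(P_0)$, so $\|\bar g-\bar w\|\ge\rho(g,w)$. We begin with three lemmas.

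**Lemma 1.** *Let $F$ be an analytic $\mathbb B$-valued map on a neighbourhood of a compact set $\mathcal A'\subset\mathbb R^q$. For $0<\varepsilon\le1$, the set*
$$\{(a,F(a)/\|F(a)\|):a\in\mathcal A',\ F(a)\ne0\}$$
*is covered by $C_F\,\varepsilon^{-q}$ sets of diameter at most $\varepsilon$.*

*Proof.* We use Hironaka's resolution of singularities, as stated by Atiyah (1970). Let $H$ be real-analytic and not identically zero near a point of $\mathbb R^q$. Then there are a neighbourhood $U$ of that point, a $q$-dimensional analytic manifold $\tilde U$, and a proper analytic map $\pi:\tilde U\to U$ that is bijective over $\{H\ne0\}$. Moreover, each point of $\tilde U$ is the centre of coordinates $u$ in which $H\circ\pi$ is a monomial times a nonvanishing analytic function. Our use of this theorem follows Watanabe (2009).

Take $H(a)=P_0[F(a)^2]$. Neighbourhoods on which $H\equiv0$ contribute nothing. By compactness and properness, it suffices to treat one small coordinate cube. Since $H\ge0$, the monomial has the form $u^{2\kappa}$.

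The $L^2(P_0)$ norm of $F\circ\pi(u)$ is then $O(|u_i|^{\kappa_i})$ for each $i$. Every Taylor coefficient of $F\circ\pi$ whose $i$th exponent is below $\kappa_i$ therefore vanishes in $L^2(P_0)$, and hence in $\mathbb B$. So $F\circ\pi(u)=u^\kappa V(u)$ with $V$ analytic. The map $V$ does not vanish, because $P_0[V(u)^2]$ is the nonvanishing factor.

The relevant part of our set thus lies in the images of the cube under the two Lipschitz maps $u\mapsto(\pi(u),\pm V(u)/\|V(u)\|)$. ∎

**Lemma 2.** *Let $X$ be uniform on a coordinate cube of side $\tau$ in $\mathbb R^J$. Let $F$ map the cube to $\mathbb R^d$, each coordinate being a polynomial of degree at most $2$ divided by a positive affine function. Suppose that $DF\,DF^T\succeq\sigma I_d$ on the cube, with $\sigma>0$. Then $F(X)$ has a density bounded by $C(J,d,\sigma)\tau^{-d}$.*

*Proof.* By the Cauchy–Binet formula, at each point some set $I$ of $d$ coordinates satisfies $|\det D_IF|\ge c$, where $c^2=\sigma^d/\binom Jd$.

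Fix $I$ and the other coordinates. After clearing denominators, $F=y$ is a system of $d$ equations of degree at most $2$ in $d$ unknowns. By Bézout's theorem it has at most $2^d$ solutions with $\det D_IF\ne0$. The area formula now gives, for every Borel set $B$,
$$\mathbb P\big(F(X)\in B,\ |\det D_IF(X)|\ge c\big)\le\frac{2^d\operatorname{vol}(B)}{c\,\tau^d}.$$
Sum over $I$. ∎

Let $\mathcal S$ be the closure in $\mathbb B$ of the normalized differences $(\bar g-\bar w)/\|\bar g-\bar w\|$, for distinct $g,w\in\mathcal U$. Lemma 1, applied to $(\alpha,\alpha')\mapsto\bar g(\cdot,\alpha)-\bar g(\cdot,\alpha')$, shows that $\mathcal S$ is compact. Every $f\in\mathcal S$ satisfies $\|f\|=1$ and $P_0f=0$.

Put $\nu_\xi=h_\xi P_0$ and $T_\xi(f,w)=\nu_\xi[f(\mathbf m-M_\xi(w))]$. Since $T_\xi(\bar w,w)=0$,
$$M_\xi(g)-M_\xi(w)=\frac{T_\xi(\bar g-\bar w,w)}{\nu_\xi\bar g},\qquad\frac12\le\nu_\xi\bar g\le\frac32.\tag{5}$$

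**Lemma 3.** *There is an integer $J$ with the following properties. Write $\mathbf e=(e_1,\dots,e_J)$ and $N_\xi(g)=Q_{\xi,g}\mathbf e$, and let $g,w\in\mathcal U$.*

*(a) The maps $M_\xi(g)$ and $N_\xi(g)$ are $C$-Lipschitz in $g$ for $\rho$, and in $\xi$ for the sup norm. Moreover, $|N_\xi(g)-N_\xi(w)|\ge\rho(g,w)/C$ for every $\xi$. In particular, $\mathcal U$ is bi-Lipschitz equivalent to a subset of $\mathbb R^J$.*

*(b) For $f\in\mathcal S$ and $x>0$, we have $\mathbb P(|T_\xi(f,w)|\le x)\le Cx^d$. Consequently,*
$$\mathbb P\big(|M_\xi(g)-M_\xi(w)|\le x\big)\le C\big(x/\rho(g,w)\big)^d.\tag{6}$$

*(c) Fix $(\xi_j)_{j>J}$, and let $(\xi_1,\dots,\xi_J)$ be uniform on a subcube of $[-1,1]^J$ of side $\tau$. Then $M_\xi(w)$ has a density bounded by $C\tau^{-d}$.*

*Proof.* Consider all functions of the three forms
$$(f-c\bar w)\,b^T(\mathbf m-y),\qquad\bar w\,b^T(\mathbf m-y),\qquad h_\xi\,(f-c\bar w),$$
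where $f\in\mathcal S$, $w\in\mathcal U$, $|c|\le3$, $|b|=1$, $|y|\le\sup|\mathbf m|$ and $\xi\in[-1,1]^{\mathbb N}$. They form a compact subset of $L^\infty(P_0)$.

None of them is zero. Indeed, $f-c\bar w\ne0$ because $P_0(f-c\bar w)=-c$ and $f\ne0$, and Assumption 2 handles the products. Each such function $\phi$ therefore has $P_0[e_j\phi]\ne0$ for some $j$. By compactness, there are $J$ and $\sigma>0$ such that all of them satisfy
$$\sum_{j\le J}\lambda_j^2\,(P_0[e_j\phi])^2\ge\sigma.\tag{7}$$

Take $f\in\mathcal S$ and $c=\nu_\xi f/\nu_\xi\bar w$, so that $|c|\le3$. As functions of $(\xi_1,\dots,\xi_J)$, the maps
$$T_\xi(f,w)=\nu_\xi[f\mathbf m]-\frac{\nu_\xi f\cdot\nu_\xi[\bar w\mathbf m]}{\nu_\xi\bar w},\qquad M_\xi(w)=\frac{\nu_\xi[\bar w\mathbf m]}{\nu_\xi\bar w}$$
have the form required in Lemma 2. Their derivatives are
$$\partial_{\xi_j}T_\xi(f,w)=\lambda_jP_0\big[e_j(f-c\bar w)(\mathbf m-M_\xi(w))\big],$$
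$$\partial_{\xi_j}M_\xi(w)=\lambda_jP_0\big[e_j\bar w(\mathbf m-M_\xi(w))\big]/\nu_\xi\bar w.$$
By (7), Lemma 2 applies to both maps, uniformly in the remaining coordinates. This proves (c) and the first claim in (b). Inequality (6) follows from (5) and $\|\bar g-\bar w\|\ge\rho(g,w)$.

The upper bounds in (a) hold because $\mathbf m$ and $\mathbf e$ are bounded and the denominators are at least $1/2$. For the lower bound, take $f=(\bar g-\bar w)/\|\bar g-\bar w\|$. Then
$$N_\xi(g)-N_\xi(w)=\|\bar g-\bar w\|\;P_0\big[h_\xi(f-c\bar w)\mathbf e\big]/\nu_\xi\bar g,$$
and (7) applies again. ∎

### Proof of Proposition 1

*(i)* Let $\eta_n=\sup_{\mathcal U}|\Psi_n-\Psi_\infty|$. The functions $g(\cdot,\alpha)(\mathbf m-\mathbf M)$ are uniformly bounded and Lipschitz in $\alpha\in\mathcal A$. Dudley's entropy bound and the bounded differences inequality (Boucheron et al., 2013) give, uniformly in $\xi$ and $w$,
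$$\mathbb P_w(\eta_n\ge xt\mid\xi)\le Ce^{-x^2/C},\qquad x\ge0.\tag{8}$$
Since $\Psi_\infty(w)=0$, we have $\Psi_\infty(\hat g)\le2\eta_n$. The quantity $P_Sg$ is bounded below on $\mathcal U$, so (2) yields
$$|M_\xi(\hat g)-M_\xi(w)|\le C\eta_n.\tag{9}$$

Let $X=|M_\xi(g)-M_\xi(w)|$, which depends only on $\xi$. On the event $\{\hat g\in A\}$, Lemma 3(a) and (9) give $X\le C(|A|_t+\eta_n)$. By (6) and (8),
$$\mathbb P_w(\hat g\in A)\le\sum_{l\ge0}\mathbb P_w\big(X\le C(l+2)|A|_t,\ \eta_n\ge l|A|_t\big)\le C\Big(\frac{|A|_t}{\rho(g,w)}\Big)^d\sum_{l\ge0}(l+2)^de^{-l^2/C}.$$
This proves (3).

*(ii)* The sample cannot locate $\xi$ at scales below $t$, and this uncertainty acts as noise on the exact vector $\mathbf M$. We make this precise in two steps. Draw $w$ from $\mu$, independently of $\xi$, and call $\{\rho(\tilde g,w)\le x\}$ a success.

*Step 1: decoupling the sample from $\mathbf M$.* Split $[-1,1]^J$ into cubes of side $2/\lceil\sqrt n\rceil\in[t,2t]$. Let $\xi^\circ$ be obtained from $\xi$ by replacing its first $J$ coordinates with the centre of their cube.

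Consider a modified experiment in which the sample is drawn from $P_{\xi^\circ}$, while $\mathbf M=M_\xi(w)$ is unchanged. We have $|dP_\xi/dP_{\xi^\circ}-1|\le Ct$. The likelihood ratio of the original experiment to the modified one therefore has second moment at most $(1+C^2t^2)^n\le e^{C^2}$. By Cauchy–Schwarz, the left side of (4) is at most $C\sqrt q$, where $q$ is the success probability in the modified experiment.

*Step 2: bounding $q$.* In the modified experiment, condition on $\xi^\circ$, the sample and any randomization. The estimator becomes a function $y\mapsto\tilde g(y)$ of the published vector. The link $w$ still has law $\mu$, and $\xi$ is uniform on its cube, independently of $w$.

By Lemma 3(a) and (c), given $w$, the vector $\mathbf M$ has density at most $Ct^{-d}\,\mathbf 1\{|y-M_{\xi^\circ}(w)|\le Ct\}$. The conditional success probability is thus at most $Ct^{-d}\int\mu(E_y)\,dy$, where
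$$E_y=\big\{w:\ \rho(\tilde g(y),w)\le x,\ \ |y-M_{\xi^\circ}(w)|\le Ct\big\}.$$

By Lemma 3(a) and $r\ge t$, the mass $\mu(E_y)$ vanishes outside a ball of radius $Cr$. Each $E_y$ has diameter at most $2x$. A given link belongs to $E_y$ only for $y$ in a set of volume at most $Ct^d$. Cauchy–Schwarz and Fubini's theorem give
$$\Big(\int\mu(E_y)\,dy\Big)^2\le Cr^d\int\mu(E_y)^2dy\le Cr^dt^d\,\Gamma,$$
where
$$\Gamma=(\mu\otimes\mu)\big\{(w,w'):\ \rho(w,w')\le2x,\ \ |M_{\xi^\circ}(w)-M_{\xi^\circ}(w')|\le Ct\big\}.$$

By Lemma 3(a), we may replace $\xi^\circ$ by $\xi$ in this event, at the cost of a larger $C$. Then (6) gives $\mathbb E\Gamma\le Ct^dI_\mu(2x)$. Jensen's inequality yields
$$q\le Ct^{-d}\,(r^dt^d\,\mathbb E\Gamma)^{1/2}\le C\big(r^dI_\mu(2x)\big)^{1/2}.$$
Together with Step 1, this proves (4). ∎

### Proof of Theorem 1

**Lemma 4.** *For every finite Borel measure $\pi$ on $\mathcal G$, every Borel set $E$ and all $s,t>0$,*
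$$\pi(E)\le2\,|E|_t^s\,\sup\big\{\pi(A)/|A|_t^s:\ |A|_t\le r_s(\mathcal G,t)\big\}.$$

*Proof.* Let $S$ be the supremum of $\pi(A)/|A|_t^s$ over all Borel sets. It is finite, and we may assume it is positive. Choose $A_*$ with ratio at least $S/2$. Then $\pi(\cdot\mid A_*)$ satisfies (1) with $r=|A_*|_t$. Hence $|A_*|_t\le r_s(\mathcal G,t)$, and the restricted supremum is at least $S/2$. Finally, $\pi(E)\le S|E|_t^s$. ∎

*(i)* We may assume $x\ge r_s$, so that $x\ge t$. For $R\ge x$, let $E=\{g\in\mathcal G:R\le\rho(g,w)<2R\}$, and let $\pi$ be the law of $\hat g$ restricted to $E$.

By (3), $\pi(A)\le C(|A|_t/R)^d$ for every Borel set $A$. Since $|E|_t\le4R$ and $s<d$, Lemma 4 gives
$$\pi(E)\le CR^s\,r_s^{d-s}R^{-d}.$$
Sum over $R=x,2x,4x,\dots$

*(ii)* For $x\ge t$, a dyadic decomposition gives
$$I_\mu(x)\le2^d\sum_{\delta\in\{t,2t,4t,\dots\},\ \delta\le2x}\delta^{-d}\,\sup_w\mu(B(w,\delta)),\tag{10}$$
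where $B(w,\delta)$ is the closed ball. If $\mu$ satisfies (1) with $s>d$, it follows that
$$r^dI_\mu(2x)\le C(x/r)^{s-d}.\tag{11}$$
Insert this in (4), and let $r$ tend to $r_s$.

*(iii)* Take $\Theta=[-1,1]^J$ and $\ell(z,\theta)=|\theta-\mathbf e(z)|^2/(4J)$. The excess risk of $\theta$ is $|\theta-N_\xi(w)|^2/(4J)$.

For the upper bound, let $P_n$ be the empirical measure. Weighted ERM satisfies $P_n[\hat g(\hat\theta-\mathbf e)]=0$. Hence
$$P_S\hat g\cdot(\hat\theta-N_\xi(\hat g))=(P_S-P_n)[\hat g(\hat\theta-\mathbf e)].$$
The norm of the right side has a tail of the form (8). Combining this with (i) and Lemma 3(a) gives the upper bound.

For the lower bound, suppose that a learner $\tilde\theta$ has excess risk at most $x^2$, with $x\ge t$. Then $|\tilde\theta-N_{\xi^\circ}(w)|\le Cx$. Use this condition in the definition of $E_y$, in place of $\rho(\tilde g(y),w)\le x$. By Lemma 3(a), the new set has diameter at most $Cx$. The proof of (4) then applies with $I_\mu(Cx)$ in place of $I_\mu(2x)$, and (11) concludes. ∎

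### Proof of Corollary 1

*(i)* Let $\dim_H\mathcal G<s<d$ and $\varepsilon>0$. The compact set $\mathcal G$ has a finite open cover with $\sum_i(\operatorname{diam}A_i)^s<\varepsilon$. For small $t$, we also have $\sum_i|A_i|_t^s<\varepsilon$. Summing (1) over the cover gives $r^s\le2\varepsilon$. Hence $r_s(\mathcal G,t)\to0$, and Theorem 1(i) applies.

Now let $d<s<\dim_H\mathcal G$. By Lemma 3(a), we can apply Frostman's lemma (Mattila, 1995, Theorem 8.8). It gives a nonzero finite measure $\pi$ on $\mathcal G$ and a constant $S$ such that $\pi(A)\le S(\operatorname{diam}A)^s$ for all Borel sets $A$.

Take the smallest such $S$. Choose $A_*$ of diameter $r>0$ with $\pi(A_*)\ge Sr^s/2$. The measure $\mu=\pi(\cdot\mid A_*)$ satisfies (1) for every $t\le r$. By (4) and (11), there is a fixed $x>0$ such that, for all large $n$,
$$\int\mathbb P_w(\rho(\tilde g,w)\le x)\,\mu(dw)\le\frac12 .$$
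Consistency at every $w$ would make this integral tend to $1$.

*(ii)* Let $\dim_A\mathcal G<p<s<d$, so that $\mathcal G$ is $p$-regular with some constant $\Lambda$. Cover the set in Definition 1 by sets of diameter at most $t$. This gives $1\le2\Lambda(r/t)^{p-s}$, so $r_s(\mathcal G,t)=O(t)$. Apply Theorem 1(i).

Now let $d<s<\dim_A\mathcal G$, and suppose that $\sqrt n\,r_s(\mathcal G,n^{-1/2})$ is bounded. By monotonicity in $t$ and boundedness of $\mathcal G$, there is $L$ with $r_s(\mathcal G,t)\le Lt$ for all $t>0$.

Let $X$ be a maximal $t/2$-separated subset of a set in $\mathcal G$ of diameter at most $R$, where $R\ge t$. Since $\mathcal U$ embeds in $\mathbb R^J$, a set of diameter at most $Lt$ contains a bounded number of points of $X$. Lemma 4, applied to counting measure on $X$, gives $\#X=O((R/t)^s)$. Thus $\mathcal G$ is $s$-regular, a contradiction.

So $\sqrt n\,r_s\to\infty$ along a subsequence. By Theorem 1(ii), along this subsequence $\inf_w\mathbb P_w(\rho(\tilde g,w)\le L/\sqrt n)\to0$ for every fixed $L\ge1$. ∎

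### Proof of Corollary 2

For $R\ge t$, the shell $\{g\in\mathcal G:R\le\rho(g,w)<2R\}$ is covered by $\Lambda K(4R/t)^p$ sets of diameter at most $t$. Apply (3) to each set, and sum over dyadic $R\ge x\ge t$. This gives
$$\mathbb P_w(\rho(\hat g,w)\ge x)\le C\Lambda K\,(t/x)^{d-p},$$
which is the upper bound.

For the converse, work in a bi-Lipschitz copy of $[0,1]^D$ with $D>d$; constants may now depend on this copy. Let $t\le r\le1$. Let $\mu$ be uniform on $[0,r]^p\times Y$, where $Y$ is a regular grid in $[0,r]^{D-p}$ with $\lfloor K^{1/(D-p)}\rfloor$ points per side. This set is a union of at most $K$ classes that are $p$-regular with a fixed constant, and
$$\mu(B(w,\delta))\le C\big[(\delta/r)^D+(\delta/r)^p/K\big].$$
By (10), for $x\ge t$,
$$r^dI_\mu(2x)\le C\big[(x/r)^{D-d}+(r/t)^{d-p}/K\big].\tag{12}$$

Take $D=d+1$, $r=\kappa\min(1,K^{1/(d-p)}t)$ and $x=\kappa r$, with $\kappa\in(0,1)$. For fixed $\kappa$, we have $x\ge t$ once $K$ and $n$ are large. The support of $\mu$ has diameter at most $Cr$, and the right side of (12) is at most $C\kappa$. For small $\kappa$, bound (4) makes the average success probability at most $1/2$. ∎

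### Proof of Proposition 2

The risks under $Q_{\xi,\hat g}$ and under $P_T$ differ by at most $6\rho(\hat g,w)$, uniformly in $\theta$. Since $\hat\theta$ minimizes $P_n[\hat g\,\ell(\cdot,\theta)]$, its excess risk under $Q_{\xi,\hat g}$ is at most
$$\frac2{P_S\hat g}\,\sup_{g\in\mathcal U,\ \theta\in\Theta}\big|(P_n-P_S)[g\,\ell(\cdot,\theta)]\big|.$$
Write $4g\ell=(g+\ell)^2-(g-\ell)^2$. Symmetrization, the contraction principle and Dudley's bound for $\mathcal U$ show that the supremum has expectation at most $C(\mathfrak R_n(\Theta)+n^{-1/2})$. The bounded differences inequality completes the proof. ∎

### Proof of Proposition 3

Use the envelope $\mathcal U=\mathcal G\cup\mathcal G'$. Let $\Sigma$ be the set of pairs $(f,w)$ with $f=(\bar g-\bar w)/\|\bar g-\bar w\|$, where $g\in\mathcal G$ and $w\in\mathcal G'$ are distinct. By Lemma 1, $\Sigma$ has an $\varepsilon$-net of size at most $C\varepsilon^{-(p+p')}$.

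The map $(f,w)\mapsto T_\xi(f,w)$ is Lipschitz on $\Sigma$, uniformly in $\xi$. Lemma 3(b) and a union bound give
$$\mathbb P\Big(\inf_\Sigma|T_\xi(f,w)|\le\varepsilon\Big)\le C\varepsilon^{d-p-p'}.$$
The infimum is therefore almost surely positive, and (5) gives the claim. ∎

### Proof of Theorem 2

Apply Proposition 3 to the pair $(\mathcal G_k,\{w\})$ for every $k$. By (2), for almost every $\xi$ there are numbers $c_k>0$ such that
$$\Psi_\infty(g)\ge c_k\,\rho(g,w)\qquad\text{for all }k\text{ and all }g\in\mathcal G_k.\tag{13}$$
If $2p_k<d$ for all $k$, apply Proposition 3 instead to all pairs $(\mathcal G_k,\mathcal G_l)$. This gives (13) simultaneously for every $w$ in the list. Fix such a $\xi$.

Each $\mathcal G_k$ is compact. If $w\notin\mathcal G_k$, then (13) gives $\min_{\mathcal G_k}\Psi_\infty>0$. By (8), applied to $\mathcal G_k$, this family fails the test in Figure 1 with probability tending to one. This proves (ii). It also shows that the finitely many families before $k_*$ are all rejected with probability tending to one.

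Let $\eta_n$ now denote the uniform deviation over $\mathcal G_{k_*}$. We have $\min_{\mathcal G_{k_*}}\Psi_n\le\eta_n$, and $\eta_n\le n^{-1/3}$ with probability tending to one. Hence $\hat k=k_*$ with probability tending to one.

On this event, (13) gives $\rho(\hat g,w)\le2\eta_n/c_{k_*}$. The two bounds in (i) follow from (8) and from Proposition 2, with envelope $\mathcal G_{k_*}$. ∎
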